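# Learning with Random Features: the Minimax Trade-off between Samples, Bits and Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch SGD with $\sqrt n$ random features attains the optimal $1/\sqrt n$ excess risk of kernel regression. It takes $\sqrt n$ sequential steps, and each step extracts $\sqrt n$ numbers from the data. We determine how far these costs can be reduced by any method that reads the data through sums over mini-batches and returns a linear model in the features. With $n$ examples, $T$ adaptively chosen sums and $B$ bits in total, the minimax excess risk is $n^{-1/2}+B^{-1}+T^{-2}B^{-1/2}$ up to logarithmic factors. A whole training run therefore needs no more bits than a single gradient contains, and with this budget $n^{1/8}$ steps are necessary and sufficient. If every step may extract as many bits as a gradient, the answer is $n^{1/10}$ steps. A multilevel method attains both bounds in one pass, at the arithmetic cost of SGD. We also obtain matching bounds under a capacity condition with exponent $\alpha$. For $\alpha<1/2$, training takes polynomially more bits than storing the model.

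## 1 Introduction

Most large scale learning algorithms repeat one operation: they evaluate a statistic on each example of a mini-batch and add the results. The additions can be done in parallel. The costs that remain are the number of sums computed one after the other and the size of these sums.

Carratino, Rudi and Rosasco [1] showed how to control both costs in nonparametric least squares. Random features reduce each gradient to about $\sqrt n$ numbers, and mini-batches reduce the number of steps to $\sqrt n$, with no loss in the learning rate. They also observed that, in their bounds, batches larger than $\sqrt n$ save no further steps. Other methods behave differently. Acceleration takes $n^{1/4}$ steps, and ridge regression takes a single step that extracts $n$ numbers. It is then natural to ask which of these costs belong to the learning problem itself.

We answer this question. If the sums contain $B$ bits in total and are computed in $T$ rounds, the optimal rate is attainable precisely when, up to logarithmic factors,
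$$B\ge \sqrt n\qquad\text{and}\qquad BT^4\ge n .$$
The lower bound allows arbitrary statistics, arbitrary batches and unlimited computation between rounds. The upper bound uses random features at several resolutions, so that a small set of features preconditions a larger one. It improves on SGD, accelerated gradient and conjugate gradient polynomially in both $B$ and $T$. We then extend the characterization to capacity and source conditions.

Section 2 describes the model and the algorithm, and Section 3 states the results. Complete proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $a\vee b$, $a\wedge b$ for the maximum and the minimum. For an operator $A$, $A+\lambda$ means $A+\lambda I$ and $\|u\|_A^2=\langle u,Au\rangle$. The letter $c$ denotes a large enough constant, which may change between occurrences and depends at most on $\alpha$ and $Q$ in Assumption 3. The symbol $\lesssim$ hides such a constant. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ also hide powers of logarithms.

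## 2 Learning with Mini-Batch Sums and Random Features

Let $(x_i,y_i)_{i=1}^n$ be independent samples from a distribution $\rho$ on $X\times\mathbb R$, and let $\mathcal E(f)=\int(f(x)-y)^2d\rho$. A *feature family* [2] is a probability space $(\Omega,\pi)$ together with a function $\psi:X\times\Omega\to\mathbb R$. It defines the kernel
$$k(x,x')=\int\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega),$$
with reproducing kernel Hilbert space $\mathcal H$ and integral operator $L$ on $L^2(\rho_X)$.

**Definition 1.** An *$(n,B,T)$-learner* has a random seed and works in $T$ rounds. In round $t$ it uses the seed and the earlier answers to choose a batch $I_t\subseteq[n]$, a finite abelian group $G_t$ and a measurable map $q_t:X\times\mathbb R\to G_t$. It receives the answer
$$\sum_{i\in I_t}q_t(x_i,y_i).$$
We require $\sum_t\log_2|G_t|\le B$. From the seed and the answers, the learner outputs a function $\widehat f$ in the linear span of $\mathcal H$ and the features $\psi(\cdot,\omega)$.

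The main example of $G_t$ is the group of vectors of fixed-point numbers. The definition covers finite precision versions of SGD, momentum, adaptive step-sizes, quasi-Newton methods and Hessian sketches. Batches may overlap, and a batch of size one can be used to read a raw example.

### 2.1 From Random Features to a Multilevel Method

Fix regularization levels $\lambda=\lambda_0<\lambda_1<\dots<\lambda_h\le1$ and sizes $m_0\ge\dots\ge m_h$. Draw $\omega_1,\dots,\omega_{m_0}$ independently from $\pi$ and let
$$\phi_l(x)=m_l^{-1/2}\big(\psi(x,\omega_1),\dots,\psi(x,\omega_{m_l})\big).\tag{1}$$
Define
$$S_lw=\langle w,\phi_l(\cdot)\rangle,\qquad S_l^*u=\int u\,\phi_l\,d\rho_X,\qquad C_l=S_l^*S_l,\qquad A_l=S_lS_l^*+\lambda_l .$$
A procedure $\mathrm{Solve}_l$ approximately inverts $A_l$. At the coarsest level it is the Woodbury formula
$$\mathrm{Solve}_h(g)=\lambda_h^{-1}\big(g-S_h(C_h+\lambda_h)^{-1}S_h^*g\big).\tag{2}$$
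For $l<h$, let $\beta=1+\lambda_l/(64\lambda_{l+1})$, let $\mathcal T_i$ be the Chebyshev polynomials, and let $j$ be the first index with $\mathcal T_j(\beta)\ge2$. Starting from $u_0=0$ and $u_1=\frac18\mathrm{Solve}_{l+1}(g)$, set
$$u_{i+1}=2\beta u_i-u_{i-1}+\tfrac14\,\mathrm{Solve}_{l+1}\big(\mathcal T_i(\beta)g-A_lu_i\big),\qquad \mathrm{Solve}_l(g)=u_j/\mathcal T_j(\beta).\tag{3}$$
The estimator is given by $O(\log\frac1\lambda)$ steps of preconditioned mini-batch gradient descent from $f_0=0$:
$$f_{t+1}=f_t+\mathrm{Solve}_0\Big(S_0\Big[\frac1{|I|}\sum_{i\in I}\big(y_i-f_t(x_i)\big)\phi_0(x_i)\Big]-\lambda f_t\Big).\tag{4}$$
The matrix $C_h$ is estimated once. Every evaluation of $S_l^*$ is replaced by a mini-batch average and takes one round. All functions in (2)–(4) are stored as coefficient vectors over the $m_0$ features.

### 2.2 Computational complexity

Level $l$ needs $m_l\approx1/\lambda_l$ features and is visited about $\sqrt{\lambda_{l+1}/\lambda}$ times. Most rounds thus take place at coarse levels, where sums are short. If $\lambda_{l+1}/\lambda\approx(\lambda_l/\lambda)^2$, each level extracts about $1/\lambda$ numbers during the entire run. Adding the matrix $C_h$ gives
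$$T\approx\sqrt{\lambda_h/\lambda},\qquad B\approx\lambda^{-1}+\lambda_h^{-2}.\tag{5}$$
As in [1], we count the evaluation of a feature as one operation. An example used for a gradient or for $S_l^*$ then costs $O(m_0)$ operations. The learner stores $\widetilde O(m_0+m_h^2)$ numbers.

### 2.3 Related approaches

The statistical benchmark is kernel ridge regression [3], whose rate is preserved by $\widetilde O(\sqrt n)$ random features [4]. Accelerated iterations are studied in [5, 6]. Distributed kernel methods [7, 8] rely on each machine holding a large sample from the common distribution. Minimax rates under bit constraints are known for nonparametric models with a known design [9, 10]. In our setting the design is unknown, and this is what makes rounds valuable.

Random features serve as a preconditioner in [11], and FALKON [12] uses Nyström subsampling for the same purpose. Recursive preconditioning was developed for Laplacian systems [13]. The closest algorithm to ours is due to Dereziński and Sidford [14], building on [15]. We take from them the chain of shrinking sketches with growing regularization, ending in a Woodbury solve. They bound the running time for a given matrix. We bound rounds and bits, and show that the recursion tolerates a fresh mini-batch in every product. The propagation of errors through a single Chebyshev iteration is classical [16].

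For lower bounds, Arjevani and Shamir [17] treat multi-round distributed optimization under a structural assumption on the algorithm, and unrestricted algorithms with one round. Other bounds concern matrix-vector queries [18, 19], or total communication in terms of dimension and word length [20, 21]. Our problem requires a bound for unrestricted multi-round protocols at a given condition number, which we prove in the Appendix. The proof borrows the idea of pointer chasing [22], the density-restoring step of lifting theorems [23], and the amplification of unitary designs by composition [24].

## 3 Main Results

We begin with the basic assumptions and then add capacity and source conditions.

### 3.1 Worst case results

**Assumption 1.** The spaces $X$ and $\Omega$ are standard Borel, $\psi$ is measurable, and $|\psi|\le1$.

**Assumption 2.** We have $|y|\le1$ almost surely, and $\mathcal E$ has a minimizer $f_{\mathcal H}$ over $\mathcal H$ with $\|f_{\mathcal H}\|_{\mathcal H}\le1$.

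Let $\mathcal R(n,B,T)$ be the infimum of the numbers $\epsilon$ with the following property. For every feature family satisfying Assumption 1 there is an $(n,B,T)$-learner such that, for every $\rho$ satisfying Assumption 2,
$$\mathcal E(\widehat f)-\mathcal E(f_{\mathcal H})\le\epsilon\quad\text{with probability at least }3/4 .$$
Like the guarantees of [1], this quantity does not involve the dimension of $X$.

**Theorem 1.** *For all $n\ge3$ and $B,T\ge1$, up to factors polylogarithmic in $n$,*
$$\mathcal R(n,B,T)=\widetilde\Theta\Big(\frac1{\sqrt n}+\frac1B+\frac1{T^2\sqrt B}\Big).$$

The first term is the statistical error, and the second is the cost of describing a predictor. The third has a simple reading. With $B$ bits one can treat $\sqrt B$ features by a direct method, and $T$ rounds improve the resulting error by a factor $T^2$ and no more.

**Corollary 1.** *To guarantee excess risk $\widetilde O(1/\sqrt n)$, a learner needs $\widetilde\Omega(\sqrt n)$ bits. Moreover, the following are necessary and sufficient:*

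- *$(c_{1.1})$ with $\widetilde O(\sqrt n)$ bits in total, $\widetilde\Theta(n^{1/8})$ rounds;*
- *$(c_{1.2})$ with $\widetilde O(\sqrt n)$ bits per round, $\widetilde\Theta(n^{1/10})$ rounds;*
- *$(c_{1.3})$ with $\widetilde O(1)$ rounds, $\widetilde\Theta(n)$ bits.*

*In the first two cases the bound is attained by (4) with $\widetilde O(\sqrt n)$ random features, one pass over the data and $\widetilde O(n\sqrt n)$ operations. In case $(c_{1.2})$ all batches can be given the same size $\widetilde\Theta(n^{9/10})$.*

Hence $n^{9/10}$ is the largest mini-batch size at which a one-pass learner with gradient-sized sums can be statistically optimal. The table compares guarantees for the rate $1/\sqrt n$. All methods use $\widetilde O(\sqrt n)$ features, and logarithms are omitted.

| Method | Rounds | Numbers extracted in total |
|---|---|---|
| Mini-batch SGD [1] | $n^{1/2}$ | $n$ |
| Accelerated gradient [5, 6] | $n^{1/4}$ | $n^{3/4}$ |
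| Conjugate gradient (exact arithmetic, by [25] and $\operatorname{Tr}L\le1$) | $n^{1/6}$ | $n^{2/3}$ |
| Ridge regression [4] | $1$ | $n$ |
| Method (4), case $(c_{1.1})$ | $n^{1/8}$ | $n^{1/2}$ |
| Method (4), case $(c_{1.2})$ | $n^{1/10}$ | $n^{3/5}$ |

### 3.2 Refined analysis and fast rates

**Assumption 3.** For some $Q\ge2$, $\alpha\in(0,1]$ and $r\in[1/2,1]$,
$$\mathcal N(\lambda):=\operatorname{Tr}L(L+\lambda)^{-1}\le Q\lambda^{-\alpha}\ \text{ for all }\lambda>0,\qquad f_{\mathcal H}=L^rg\ \text{ with }\|g\|_\rho\le1 .$$

Let $\mathcal R_{r,\alpha}$ be the minimax risk under Assumptions 1–3. Assumption 3 always holds with $r=1/2$ and $\alpha=1$, so $\mathcal R=\mathcal R_{1/2,1}$.

**Theorem 2.** *(i) For every $\alpha\in(0,1]$, up to a factor $e^{c\sqrt{\log n}}=n^{o(1)}$ in either direction,*
$$\mathcal R_{1/2,\alpha}(n,B,T)\approx n^{-\frac1{1+\alpha}}+B^{-\frac1\alpha}+\frac{B^{-\frac1{2\alpha}}}{T^2\wedge B}.$$
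*(ii) For every $r\in[1/2,1]$ and $T\ge c\log^cn$,*
$$\mathcal R_{r,1}(n,B,T)=\widetilde\Theta\Big(n^{-\frac{2r}{2r+1}}+\frac1B+\big(T^2\sqrt B\big)^{-2r}\Big).$$

**Corollary 2.** *Let $r=1/2$, and let $\epsilon=n^{-1/(1+\alpha)}$ be the optimal rate. Up to factors $n^{o(1)}$, the least number of bits that achieves it, and the number of rounds needed with that many bits, are:*

- *$(c_{2.1})$ for $\alpha\ge1/2$, $B=\epsilon^{-\alpha}$ and $T=\epsilon^{-1/4}$;*
- *$(c_{2.2})$ for $\alpha\le1/2$, $B=\epsilon^{-2\alpha/(1+2\alpha)}$ and $T=\epsilon^{-\alpha/(1+2\alpha)}$.*

In both cases the final model has $\widetilde O(\epsilon^{-\alpha})$ coefficients. For $\alpha\ge1/2$, training costs about as many bits as writing the model down. For $\alpha<1/2$ it costs polynomially more, however many rounds are allowed.

Part (ii) bears on an observation in [1], where smoother targets call for more features, namely $n^{2r/(2r+1)}$ when $\alpha=1$. The term $1/B$ does not improve with $r$, so every learner needs this many bits.

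All the lower bounds above are special cases of one statement.

**Theorem 3.** *For all $r\in[1/2,1]$ and $\alpha\in(0,1]$,*
$$\mathcal R_{r,\alpha}(n,B,T)=\widetilde\Omega\bigg(n^{-\frac{2r}{2r+\alpha}}+B^{-\frac1\alpha}+\Big(\frac{B^{-\frac1{2\alpha}}}{T^2\wedge B}\Big)^{2r}\bigg).$$
*The last two terms already arise for linear kernels and noiseless labels $y=f_{\mathcal H}(x)$.*

### 3.3 Sketch of the Proof

For the upper bound, $A_l$ is within a constant factor of $L+\lambda_l$, so $A_{l+1}$ preconditions $A_l$. The main issue is the mini-batch noise, which passes through nested accelerated iterations. Lemma 1 shows that, in suitable norms, the noise is amplified only by about the total number of rounds. This leaves enough data for a single pass. Eliminating $\lambda_h$ from (5) gives $\lambda\approx B^{-1}+T^{-2}B^{-1/2}$.

For the lower bound, the examples are the equations of a linear system in dimension slightly above $\sqrt B$. The system is built from a cycle of random unitary matrices, and its solution contains a resolvent $(I-zW)^{-1}v$ with squared norm of order $(1-z)^{-1}$. A learner yields a communication protocol between players who hold one matrix each.

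Whenever the messages carry much information about a matrix on a small subspace, we reveal it there exactly. To polynomials of low degree, the remaining part of a product of matrices then looks uniformly random (Lemma 5). It follows that the resolvent of the *revealed part* of $W$ is almost a martingale (Lemma 6). Applied to $v$, its mean squared norm grows only polylogarithmically per round. Approximating the solution therefore takes about $(1-z)^{-1}$ rounds (Lemma 7).

## 4 Conclusions

We have determined the minimax risk of kernel regression as a joint function of examples, bits and rounds. A multilevel use of ordinary random features is optimal in the worst case setting, and an additional linear sketch makes it optimal under a capacity condition.

Three limits should be kept in mind. (a) When both $r>1/2$ and $\alpha<1$, we do not have an upper bound matching Theorem 3. (b) The lower bounds are worst case over kernels and dimensions, so a particular low-dimensional problem can be easier. (c) They concern predictors that are linear in the features, and we do not know whether nonlinear predictors can do better with the same sums.

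## A Appendix

### A.1 Preliminary definitions

We abbreviate "root mean square" to rms and write $\mathrm{KL}$ for relative entropy. We use three known facts.

**(F1)** Let $\xi_1,\dots,\xi_m$ be i.i.d. vectors in a separable Hilbert space, with second moment $\Sigma$ and empirical second moment $\widehat\Sigma$. Let $\lambda,\delta\in(0,1]$. Then
$$\tfrac34(\Sigma+\lambda)\preceq\widehat\Sigma+\lambda\preceq\tfrac54(\Sigma+\lambda)$$
with probability at least $1-\delta$ in each of two cases:

- $\|\xi_1\|\le2$ and $m\ge c\lambda^{-1}\log\frac2{\lambda\delta}$ (operator Bernstein inequality, [26, 4]);
- $\xi_1$ is centered Gaussian and $m\ge c\big(\operatorname{Tr}\Sigma(\Sigma+\lambda)^{-1}+\log\frac2\delta\big)$ [27].

**(F2)** Haar measure on $U(d)$, with the Hilbert–Schmidt metric, satisfies a logarithmic Sobolev inequality with constant $6/d$ [28]. Hence $\operatorname{Var}F\le\frac cd\,\mathbb E\|\nabla F\|^2$, and real $1$-Lipschitz functions are subgaussian with variance proxy $c/d$.

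**(F3)** If $V$ is Haar on $U(d)$ and $k\neq0$, then $\mathbb E|\operatorname{Tr}V^k|^2=|k|\wedge d$ [29].

### A.2 Error decomposition

Let $f_\rho(x)=\mathbb E[y\mid x]$. Optimality of $f_{\mathcal H}$ gives $L(f_\rho-f_{\mathcal H})=0$, and so $\mathbb E_\omega\langle\psi(\cdot,\omega),f_\rho-f_{\mathcal H}\rangle_\rho^2=0$. Almost surely, every $f$ in the span of the sampled features therefore satisfies
$$\mathcal E(f)-\mathcal E(f_{\mathcal H})=\|f-f_{\mathcal H}\|_\rho^2\le2\|f-f_\lambda\|_\rho^2+2\|f_\lambda-f_{\mathcal H}\|_\rho^2 .\tag{6}$$
Here $f_\lambda=S_0w_\lambda$, where $w_\lambda$ minimizes $\mathcal E(S_0w)+\lambda\|w\|^2$. With $L_0=S_0S_0^*$ we have $f_{\mathcal H}-f_\lambda=\lambda(L_0+\lambda)^{-1}f_{\mathcal H}$, and
$$\|f_\lambda-f_{\mathcal H}\|_\rho^2+\lambda\|w_\lambda\|^2=\lambda\langle f_{\mathcal H},(L_0+\lambda)^{-1}f_{\mathcal H}\rangle_\rho .\tag{7}$$
Put $g_\lambda=(L+\lambda)^{-1}f_{\mathcal H}$. Then $f_{\mathcal H}-f_\lambda=\lambda g_\lambda+\lambda(L_0+\lambda)^{-1}(L-L_0)g_\lambda$ and $\|\lambda g_\lambda\|_\rho\le\lambda^r$. For the features (1), $\mathbb E\|(L-L_0)g_\lambda\|_\rho^2\le\langle g_\lambda,Lg_\lambda\rangle_\rho/m_0\le1/m_0$. For these features, then,
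$$\mathbb E\|f_\lambda-f_{\mathcal H}\|_\rho^2\le2\lambda^{2r}+2/m_0 .\tag{8}$$

### A.3 Lemmas

#### The multilevel method

In the first lemma the operators act on $L^2(\nu)$, where $\nu$ is either $\rho_X$ or its empirical version.

**Lemma 1.** *Suppose that, for some $0\preceq\Sigma\preceq I$,*
$$\tfrac12(\Sigma+\lambda_l)\preceq A_l\preceq2(\Sigma+\lambda_l),\qquad l=0,\dots,h.\tag{9}$$

*(i) With exact evaluations, $\mathrm{Solve}_l$ is a self-adjoint operator $P_l$ with $\frac12A_l^{-1}\preceq P_l\preceq\frac32A_l^{-1}$. One call to $\mathrm{Solve}_0$ evaluates $S_l^*$ at most $9^h\sqrt{\lambda_{l+1}/\lambda}$ times, where $\lambda_{h+1}=\lambda_h$.*

*(ii) Suppose that $C_h$ is replaced by $\widehat C$ with $\|\widehat C-C_h\|\le\tau$. Suppose that, given the past, each evaluation of $S_l^*u$ has rms error at most $\tau(\|u\|+\varsigma)$. If*
$$\eta:=c^{h+1}\,\tau\sqrt{\lambda_h/\lambda}\,\big(\lambda^{-1/2}+\lambda_h^{-1}\big)\le1,$$
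*then $\|\mathrm{Solve}_0(g)-P_0g\|_{A_0}$ has rms at most $\eta(\|g\|_{A_0^{-1}}+\varsigma)$. Every argument of an operator $S_l^*$ has rms norm at most $c^{h+1}\lambda^{-1/2}(\|g\|_{A_0^{-1}}+\varsigma)$.*

*Proof.* (i) We use downward induction, starting from $P_h=A_h^{-1}$. Write $A=A_l$, $P=P_{l+1}$, $\kappa=\lambda_{l+1}/\lambda_l$ and $s_0=1/(64\kappa)$. By (9), $A_{l+1}/(4\kappa)\preceq A\preceq4A_{l+1}$. Hence $G=PA/8$ and $\beta-G$ both have spectrum in $[s_0,1]$. They are self-adjoint for the inner products defined by $A$ and by $P^{-1}$. The Chebyshev recurrence gives
$$u_i=\big[\mathcal T_i(\beta)-\mathcal T_i(\beta-G)\big]A^{-1}g .$$
Since $|\mathcal T_j|\le1$ on $[0,1]$ and $\mathcal T_j(\beta)\ge2$, the bounds on $P_l$ follow. From $\mathcal T_i(1+s_0)\ge1+i^2s_0$ we get $j\le9\sqrt\kappa$, and multiplying over levels gives the count. Note also that $\mathcal T_i(\beta)\le5$ for $i\le j$, so $\|u_i\|_A\le6\|g\|_{A^{-1}}$.

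(ii) We find $\eta_l$ such that the rms error of $\mathrm{Solve}_l(g)$ in the $A_l$-norm is at most $\eta_l\varrho$, where $\varrho=\|g\|_{A_l^{-1}}+\varsigma$.

At level $h$, let $\xi$ be the error in $S_h^*g$. We have $\|S_hw\|_{A_h}\le\|(C_h+\lambda_h)w\|$. Since $\tau\le\lambda_h/2$, we also have $\|(C_h+\lambda_h)(\widehat C+\lambda_h)^{-1}\|\le2$. The error in (2) thus has $A_h$-norm at most
$$\frac2{\lambda_h}\big\|\xi+(C_h-\widehat C)(C_h+\lambda_h)^{-1}S_h^*g\big\| .$$
Now $\|(C_h+\lambda_h)^{-1}S_h^*g\|\le\|g\|_{A_h^{-1}}$ and $\|g\|\le2\|g\|_{A_h^{-1}}$. Hence we can take $\eta_h=c\tau/\lambda_h$.

At a level $l<h$, an error $e$ added to one iterate changes the iterate $i$ steps later by $\mathcal U_i(\beta-G)e$, where $\mathcal U_i$ is the Chebyshev polynomial of the second kind. We claim that
$$\sqrt s\,|\mathcal U_i(\beta-s)|\le2\qquad\text{for }s\in[s_0,1],\ i<j .$$
For $s\le2s_0$, use $|\mathcal U_i|\le j$. For $s\ge2s_0$, use $|\mathcal U_i(x)|\le(1-x^2)^{-1/2}$ and $1-(\beta-s)^2\ge s-s_0\ge s/2$. Since $\|u\|_A^2=8\langle u,P^{-1}Gu\rangle$, the claim gives
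$$\|\mathcal U_i(\beta-G)e\|_A\le c\|e\|_{A_{l+1}} .\tag{10}$$

Let $\Delta$ be the largest rms $A$-distance between a computed iterate and the exact one. The computed iterates have rms $A$-norm at most $6\varrho+\Delta$. As $\|S_l\xi\|_{A^{-1}}\le\|\xi\|$, the error in a product $Au_i$ has rms $A^{-1}$-norm at most $\tau\lambda^{-1/2}(7\varrho+\Delta)$. The argument passed to $\mathrm{Solve}_{l+1}$ has rms $A_{l+1}^{-1}$-norm at most $c(\varrho+\Delta)$. So each step adds an error of rms $A_{l+1}$-norm at most $c(\tau\lambda^{-1/2}+\eta_{l+1})(\varrho+\Delta)$. By (10) and the triangle inequality,
$$\Delta\le cj\,(\tau\lambda^{-1/2}+\eta_{l+1})(\varrho+\Delta).$$
We can therefore take $\eta_l=2cj(\tau\lambda^{-1/2}+\eta_{l+1})$, provided this is at most $1$. Unrolling the recursion gives $\eta_l\le\eta\le1$ for all $l$. In particular $\Delta\le\varrho$, so $\varrho$ grows by at most a constant factor per level. This proves the last claim. ∎

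**Lemma 2.** *Let Assumptions 1–3 hold, with $\lambda\le1/256$ and $2\le\theta\le\lambda^{-1/2}$. Method (4), run with disjoint batches, has excess risk $\lesssim\lambda^{2r}$ with probability at least $3/4$, using*
$$\widetilde O(\lambda^{-1-2r})\text{ examples},\qquad\widetilde O(\sqrt\theta)\text{ rounds},\qquad\widetilde O\big(\lambda^{-2r}+(\lambda\theta)^{-2}\big)\text{ bits}.$$

*Proof.* Let $\lambda_l=\lambda\theta_l$, with $\theta_0=1$ and $\theta_{l+1}=2\theta_l^2\wedge\theta$, stopping at $\theta_h=\theta$. Then $h=O(\log\log\frac1\lambda)$, so $c^h$ is polylogarithmic. Take $m_0=\lceil c\lambda^{-2r}\log\frac1\lambda\rceil$ and $m_l=\lceil c\lambda_l^{-1}\log\frac1\lambda\rceil$ for $l\ge1$. By (F1), condition (9) holds with $\Sigma=L$ with probability at least $0.99$.

Estimate $C_h$ and each $S_l^*u$ on a fresh batch of size $b=\lceil c^{h+1}\lambda^{-2}\theta^{-1/2}\rceil$. Round all summands to multiples of $\lambda^c$. Since $\|\phi_l\|\le1$, the sampling error in $S_l^*u$ has rms at most $\|u\|_\rho/\sqrt b$. The sampling error in $C_h$ has rms Hilbert–Schmidt norm at most $1/\sqrt b$. Thus, with probability at least $0.99$ over $\widehat C$, Lemma 1(ii) applies with $\tau=11/\sqrt b$ and $\varsigma=\lambda^2$. As $\lambda^{-1/2}\le\lambda_h^{-1}$, the choice of $b$ gives $\eta\le1/8$. We condition on these two events.

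In (4), use fresh batches of size at least $\lambda^{-1-2r}$. Let $\delta_t$ be the rms of $\|f_t-f_\lambda\|_{A_0}$. The argument of $\mathrm{Solve}_0$ equals $A_0(f_\lambda-f_t)+S_0\xi$, where $\xi$ is the error in the gradient. Because $\mathcal E(f_\lambda)\le\mathcal E(0)\le1$, the rms of $\xi$ is at most $\Xi_t=2\lambda^{1/2+r}+\lambda^r\delta_t$. Lemma 1 gives
$$\delta_{t+1}\le\tfrac12\delta_t+\tfrac32\Xi_t+\tfrac18(\delta_t+\Xi_t+\lambda^2)\le\tfrac34\delta_t+5\lambda^{1/2+r}.$$
Since $\delta_0\le2$, after $O(\log\frac1\lambda)$ steps we have $\mathbb E\|f_t-f_\lambda\|_\rho^2\le\delta_t^2/\lambda\lesssim\lambda^{2r}$. The risk bound follows from (6), (8) and Markov's inequality.

To fit Definition 1, add the rounded summands modulo an integer of size $\lambda^{-c'}$, for a large constant $c'$. Individual summands may overflow, since only their sum has to be in range. By the last claim of Lemma 1, all sums have rms bounded by a fixed power of $1/\lambda$. So with probability at least $0.99$ they are all in range, and the run agrees with the one just analyzed. Each number costs $O(\log\frac1\lambda)$ bits.

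By Lemma 1(i) there are $\widetilde O(\sqrt\theta)$ rounds, which gives the count of examples. Level $0$ extracts $\widetilde O(m_0)$ numbers. A level $l\ge1$ extracts $\widetilde O(\sqrt{\theta_{l+1}}/(\lambda\theta_l))=\widetilde O(1/\lambda)$ numbers. The matrix $\widehat C$ has $m_h^2$ entries. ∎

**Lemma 3.** *Let Assumptions 1–3 hold with $r=1/2$. Let $n\ge c$, $\Gamma=e^{c\sqrt{\log n}}$ and $n^{-1/(1+\alpha)}\log^2n\le\lambda\le\lambda'\le1$. Excess risk $\lesssim\lambda$ is attainable with probability at least $3/4$ using*
$$\Gamma\sqrt{\lambda'/\lambda}\ \text{ rounds and }\ \Gamma\Big(\lambda^{-\alpha}+\lambda'^{-2\alpha}+\lambda'^{-\alpha}\sqrt{\lambda'/\lambda}\Big)\text{ bits}.$$
*It is also attainable using one round and $\widetilde O(\lambda^{-2\alpha})$ bits.*

*Proof.* Let $\lambda_{l+1}=e^{\sqrt{\log n}}\lambda_l\wedge\lambda'$, stopping at $\lambda_h=\lambda'$, so that $h\le\sqrt{\log n}+1$. Let $\phi$ be a map of the form (1) with $\lceil c\lambda^{-1}\log n\rceil$ features. Denote its population and empirical integral operators by $L'$ and $\widehat L'$. We replace (1) by $\phi_l=m_l^{-1/2}Y_l\phi$, where $m_l=\lceil c\lambda_l^{-\alpha}\log^2n\rceil$ and $Y_l$ consists of the first $m_l$ rows of a standard Gaussian matrix.

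The map $\Sigma\mapsto\operatorname{Tr}\Sigma(\Sigma+\mu)^{-1}$ is concave and depends only on the nonzero eigenvalues. So the effective dimensions of $L'$ and $\widehat L'$ at $\mu$ have expectation at most $\mathcal N(\mu)$. By Markov's inequality, with probability $1-o(1)$ they are at most $Q\lambda_l^{-\alpha}\log n$ at every $\lambda_l$. Then (F1) gives, with probability $1-o(1)$, condition (9) on the empirical space with $\Sigma=\widehat L'$. Applied twice, it also gives the population bound
$$\tfrac12(L+\lambda)\preceq L_0+\lambda\preceq2(L+\lambda).$$

*Computation.* Let $\widehat w$ be the empirical ridge solution for $\phi_0$. Run (4) with all $n$ examples in every round, rounding summands to multiples of $n^{-c}$ and adding them as in Lemma 2. On the empirical space the only errors come from rounding. By Lemma 1, after $O(\log n)$ steps $f_t$ is within $n^{-3}$ of $\langle\widehat w,\phi_0\rangle$ in empirical norm. One more round gives $\frac1{\lambda n}\sum_i(y_i-f_t(x_i))\phi_0(x_i)$, which is within $c/n$ of $\widehat w$. We output the predictor with these coefficients.

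Lemma 1(i) gives the number of rounds. It also shows that level $l$ extracts at most $e^{c\sqrt{\log n}}\lambda_l^{1/2-\alpha}\lambda^{-1/2}$ numbers, a bound that is largest at $l=0$ or $l=h$. Adding $m_h^2$ for the matrix gives the number of bits. Alternatively, a single round summing $\phi_0\phi_0^\top$ and $y\phi_0$ determines $\widehat w$ to the same accuracy.

*Risk of $\widehat w$.* By (7), $\|f_\lambda-f_{\mathcal H}\|_\rho^2\le2\lambda$ and $\|w_\lambda\|^2\le2$. Since $m_0\ge\log^2n$, chi-square tails and Markov's inequality give, with probability $1-o(1)$,
$$\int\|\phi_0\|^4\,\mathbf 1\{\|\phi_0\|>2\}\,d\rho_X\le\lambda/16 .\tag{11}$$
Let $C$ and $\widehat C$ be the population and empirical second moments of $\phi_0$. Applying (F1) to $\phi_0\mathbf 1\{\|\phi_0\|\le2\}$ and using (11), we get $\widehat C+\lambda\succeq\frac12(C+\lambda)$ with probability $1-o(1)$. Now $\widehat w-w_\lambda=(\widehat C+\lambda)^{-1}\xi$, where
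$$\xi=\frac1n\sum_i\big(y_i-f_\lambda(x_i)\big)\phi_0(x_i)-\lambda w_\lambda$$
has mean zero. Hence $\|S_0(\widehat w-w_\lambda)\|_\rho\le2\|(C+\lambda)^{-1/2}\xi\|$. Using $|y-f_\lambda|\le1+\sqrt2\|\phi_0\|$ and (11),
$$n\,\mathbb E\|(C+\lambda)^{-1/2}\xi\|^2\le\int(y-f_\lambda)^2\,\|(C+\lambda)^{-1/2}\phi_0\|^2\,d\rho\le16m_0+c .$$
Since $m_0/n\lesssim\lambda$, Markov's inequality and (6) finish the proof. ∎

#### A hard linear system

Let $d$ be large, let $\Lambda=\log d$, and suppose $1\le T\le B\le d^2/\Lambda^{17}$. Set
$$p=\lceil\Lambda^4\rceil,\quad J=2\lceil\Lambda^2\rceil,\quad\ell=\Lambda^{12}\big(T\wedge\lceil B/d\rceil\big)\le d/\Lambda^4,\quad z=1-1/\ell,\quad\zeta=z^{1/p}.$$
We call a quantity *negligible* if it is bounded by a deterministic sequence $d^{-\omega(1)}$.

Take $2p$ copies of $\mathbb C^d$, called layers and indexed modulo $2p$. Let $U_1,\dots,U_{2p}$ be independent Haar unitaries, and let $\mathbf U$ map layer $i-1$ to layer $i$ by $U_i$. Fix a unit vector $v$ in layer $0$ and define
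$$w_*=(I-\zeta\mathbf U)^{-1}v .$$
Let $W$ be the restriction of $\mathbf U^p$ to the sum of layers $0$ and $p$. The component of $w_*$ in these two layers is $(I-zW)^{-1}v$.

Player $i$ knows $U_i$. In each of $T$ rounds, every player announces a message that depends on its own matrix, a public seed and the earlier rounds. Each player sends at most $B$ bits in total. The output $\widehat w$ is a function of the seed and the messages. Players $1,\dots,p$ form team $1$, and the others form team $2$.

For the analysis we add announcements that the protocol ignores. A *state* consists of the $\sigma$-field $\mathcal F$ of the seed and all announcements so far, together with subspaces $E_i$ of layer $i-1$ on which $U_i$ has been announced. Initially $E_i=\{0\}$.

To *open* a subspace $F\perp E_i$ at player $i$, that player first announces $U_i|_F$. The later players of its team then announce their matrices on the successive images of $F$. The earlier players of the team announce their inverses on $F$ and its successive preimages. This keeps $U_iE_i=E_{i+1}$ within each team.

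Every announcement depends on one matrix and on the past. The matrices are therefore independent given $\mathcal F$. Let $\nu_i$ be the conditional law of $U_i$, and let $\nu_i^0$ be Haar measure conditioned only on $U_i|_{E_i}$.

Player $i$ is *regular* if, for every $J$-dimensional $F\perp E_i$, the law of $U_i|_F$ under $\nu_i$ has relative entropy at most $d/(c_1J^2)$ with respect to its law under $\nu_i^0$. Here $c_1$ is a large constant. A *repair* opens a subspace that violates this condition. By lower semicontinuity of relative entropy, the subspace can be chosen from a countable dense family, hence measurably.

The extended process has $2T+k_0$ stages, where $k_0=\lceil\ell\Lambda^2\rceil$. Each stage involves a single team.

- Each round of the protocol gives two stages, in which the two teams send their messages in turn.
- Then, for $k=0,\dots,k_0-1$, one stage opens the component of $W^kv$ orthogonal to $E:=E_1\oplus E_{p+1}$, at player $1$ or $p+1$. This makes $W^{k+1}v$ known.

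Every stage ends with repairs until all players of its team are regular. The laws of the other team do not change, so after a completed stage all players are regular. The process *aborts* when the number of repairs reaches $m_*=\lceil\Lambda^9\rceil\lceil B/d\rceil$. At all times,
$$\dim E\le Jm_*+k_0=o(d).$$

**Lemma 4.** *The process aborts with probability $O(1/\Lambda)$.*

*Proof.* The potential $\sum_i\mathrm{KL}(\nu_i\|\nu_i^0)$ is nonnegative and starts at zero. A message raises its conditional expectation by the conditional entropy of the message, which is at most the message length. By the chain rule, announcing a restriction of $U_i$ or $U_i^{-1}$ lowers the conditional expectation by the relative entropy of that restriction. So openings never raise it, and a repair lowers it by at least $d/(c_1J^2)$. The expected number of repairs is thus at most $2pBc_1J^2/d=O(\Lambda^8B/d)$. Markov's inequality concludes. ∎

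In a given state write $W=K+N_1+N_2$. Here $K$ equals $W$ on $E$ and vanishes on $E^\perp$, and $N_a$ is the unrevealed part of the product of the matrices of team $a$. The operator $K$ and the projections $\Pi_a=N_a^*N_a$ and $\Pi_a'=N_aN_a^*$ are $\mathcal F$-measurable. After choosing bases, $N_a$ is an element of $U(d')$ for some $d'\ge d/2$.

**Lemma 5.** *Suppose all players are regular. Consider a monomial of degree at most $J$ in the entries of $N_a$ and their conjugates. Its expectation given $\mathcal F$ differs from its Haar expectation by at most $4\cdot2^{-p}$.*

*Proof.* Given $\mathcal F$, we have $N_a=V_p\cdots V_1$, where the $V_i\in U(d')$ are the independent unrevealed parts of the team's matrices. Let $\mathcal V$ be the set of $d'\times J$ matrices with orthonormal columns. Let $\mathcal P$ be the space of real polynomials of degree at most $J$ on $\mathcal V$ with mean zero under the uniform measure. The operator $(M_iF)(Y)=\mathbb E[F(V_iY)\mid\mathcal F]$ maps $\mathcal P$ to itself.

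Let $F\in\mathcal P$ with $\|F\|_\infty\le1$. For unitary $U$ and Hermitian $A$, the function $s\mapsto F(Ue^{\mathrm isA}Y)$ has exponential type at most $J\|A\|$ and is bounded by $1$ on $\mathbb R$. By Bernstein's inequality its derivative is at most $J\|A\|$. Hence $U\mapsto F(UY)$ is $cJ$-Lipschitz, and by (F2) it is subgaussian under Haar measure with variance proxy $cJ^2/d$. The variational formula for relative entropy and regularity give
$$|M_iF(Y)|\le cJ\sqrt{\frac1d\cdot\frac d{c_1J^2}}\le\frac12 .$$
So each $M_i$ halves the supremum norm on $\mathcal P$, and
$$\big|\mathbb E[F(N_aY)\mid\mathcal F]\big|=|M_1\cdots M_pF(Y)|\le2^{-p}.$$
A monomial of degree at most $J$ involves at most $J$ columns. Apply the bound to its centered real and imaginary parts. ∎

Define
$$R=(I-zK)^{-1},\qquad R^a=(I-zK-zN_a)^{-1},\qquad H=R+R^*-I .$$
Both resolvents have norm at most $\ell$. Direct multiplication gives
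$$H=R^*(I-z^2K^*K)R=R(I-z^2KK^*)R^* .\tag{12}$$
In particular $H\succeq R^*\Pi_aR$ and $H\succeq R\,\Pi_a'R^*$. The same identity for the contraction $K+N_a$ shows that $R^a+R^{a*}-I\succeq0$.

**Lemma 6.** *Suppose all players are regular, and let $u$ be an $\mathcal F$-measurable unit vector. For $a=1,2$, up to negligible errors,*
$$\mathbb E[R^a\mid\mathcal F]=R,\qquad\mathbb E\big[|\langle u,(R^a-R)v\rangle|^2\mid\mathcal F\big]\le\frac cd\,\langle u,Hu\rangle\langle v,Hv\rangle .$$

*Proof.* Write $N=N_a$ and $\Theta=z\Pi_aR\,\Pi_a'$. The two projections act on different layers, so $\Theta=z\Pi_a(R-I)\Pi_a'$ has rank at most $\dim E=o(d)$.

Next, $\|\Theta\|\le1$. Indeed, let $g$ be in the range of $\Pi_a'$ and put $x=Rg=g+zKx$. Since $g\perp Kx$, we have $\|x\|^2\le\|g\|^2+\|Kx\|^2$. As $\|Kx\|$ is the norm of the component of $x$ in $E$, the component in $E^\perp$ has norm at most $\|g\|$.

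Suppose for the moment that $N$ is Haar. By (F2), a fixed matrix coefficient of $N$ exceeds $1/8$ in modulus with probability at most $e^{-d/c}$. A union bound over nets of the row and column spaces of $\Theta$ gives $\|\Theta N\Theta\|\le1/2$ outside an event of probability $e^{-d/c}$. Outside that event,
$$\|(\Theta N)^i\|\vee\|(N\Theta)^i\|\le2^{-\lfloor i/2\rfloor}\quad\text{for all }i.\tag{13}$$

Iterating the resolvent identity, with $j=J/2$,
$$R^a-R=\sum_{i<j}zRN(\Theta N)^iR+zR^aN(\Theta N)^jR .\tag{14}$$
All polynomials in $N$ used below have degree at most $J$, and their coefficients have absolute sum $d^{O(J)}=e^{O(\Lambda^3)}$. By Lemma 5, their expectations given $\mathcal F$ equal their Haar expectations up to negligible errors.

The last term of (14) has norm at most $\ell^2\|(\Theta N)^j\|_{\mathrm{HS}}$. The polynomial $\|(\Theta N)^j\|_{\mathrm{HS}}^2$ has negligible Haar expectation by (13). So this term is negligible in conditional mean square.

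The sum in (14) has Haar mean zero, by invariance under $N\mapsto e^{\mathrm i\vartheta}N$. This proves the first claim. For the second, consider
$$F(N)=\sum_{i<j}\langle u',N(\Theta N)^iv'\rangle,\qquad u'=\Pi_a'R^*u,\quad v'=\Pi_aRv .$$
Its derivative in a direction $\dot N$ is $\sum_{i_1+i_2<j}\langle u',(N\Theta)^{i_1}\dot N(\Theta N)^{i_2}v'\rangle$. The norm of the derivative is at most $16\|u'\|\|v'\|$ when (13) holds, and at most $j^2\|u'\|\|v'\|$ always. By (F2), the Haar expectation of $|F|^2$ is at most $\frac cd\|u'\|^2\|v'\|^2$. Finally, (12) gives $\|u'\|^2\le\langle u,Hu\rangle$ and $\|v'\|^2\le\langle v,Hv\rangle$. ∎

**Lemma 7.** *With probability $1-o(1)$ as $d\to\infty$, uniformly over protocols,*
$$\|\widehat w-w_*\|^2\ge\ell/6\qquad\text{and}\qquad\|w_*\|^2\le\Lambda p\ell .$$

*Proof.* *A martingale.* Index the states by the number $s$ of stages performed, and let $a(s)$ be the team that acts next. Put $Z_0=I$ and
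$$Z_{s+1}=\mathbb E\big[R_s^{a(s)}\mid\mathcal F_{s+1}\big],$$
with $Z_{s+1}=Z_s$ if the process has already aborted. A stage of team $a$ leaves $K+N_a$ unchanged, so $R_{s+1}^{a(s)}=R_s^{a(s)}$. Lemma 6 now has two consequences, up to negligible errors. First, $Z_s=R_s$ unless the process has aborted. Second, $\mathbb E[Z_{s+1}\mid\mathcal F_s]=Z_s$. There are at most $d^3$ stages, so $Z$ differs negligibly from a martingale. We omit negligible terms from now on.

The matrices $Z_s+Z_s^*-I$ are positive semidefinite and start at $I$. Let $s_*$ be the first time at which the process has aborted, or $\operatorname{Tr}H_s>\Lambda d$, or $\langle v,H_sv\rangle>\Lambda$. By Lemma 4 and the maximal inequality for nonnegative martingales, $s_*=\infty$ with probability $1-O(1/\Lambda)$.

*Progress during the protocol.* Let $s_0=0$, and let $s_1,s_2,\dots$ be the successive times at which $E$ changes, truncated at $s_*\wedge2T$. Suppose $s_i<s_*\wedge2T$. The subspace $E$ is constant from time $s_i$ to time $s_{i+1}-1$. So $Z_{s_{i+1}}$ equals $\mathbb E[R^a_{s_i}\mid\mathcal F_{s_{i+1}}]$ for one of the two values of $a$. By Jensen's inequality and Lemma 6, summed over an orthonormal basis of vectors $u$,
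$$\mathbb E\big[\|(Z_{s_{i+1}}-Z_{s_i})v\|^2\mid\mathcal F_{s_i}\big]\le\sum_{a=1}^2\mathbb E\big[\|(R^a_{s_i}-R_{s_i})v\|^2\mid\mathcal F_{s_i}\big]\le c\Lambda^2 .$$
During the protocol, $E$ changes only through repairs. Hence $s_m=s_*\wedge2T$ for $m=2T\wedge m_*\le2\ell/\Lambda^3$. Martingale increments are orthogonal, so
$$\mathbb E\|(Z_{s_*\wedge2T}-I)v\|^2\le c\Lambda^2m=o(\ell).\tag{15}$$

*Progress after the protocol.* Let $u$ be a unit vector in layer $0$ parallel to the layer-$0$ component of $\widehat w$. On the event $s_*>2T$ it is known at time $2T$. Since $\|H_s\|\le2\ell$, Lemma 6 shows that every later increment of $\langle u,Z_sv\rangle$ up to time $s_*$ has conditional variance at most $c\ell\Lambda/d$. The total variance over the $k_0$ remaining stages is $O(\ell^2\Lambda^3/d)=o(\ell)$.

In the final state, $K^kv=W^kv$ for all $k\le k_0$. Therefore $\|Rv-(I-zW)^{-1}v\|\le2\ell z^{k_0}$, which is negligible. Let $w^0$ be the layer-$0$ component of $w_*$. Combining the last three bounds, we obtain that with probability $1-o(1)$,
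$$|\langle u,w^0\rangle|^2=o(\ell).\tag{16}$$

*Size of the solution.* The matrix $V=U_{2p}\cdots U_1$ is Haar, and $w^0=(I-z^2V)^{-1}v$. Thus
$$(1-z^4)\|w^0\|^2=1+\sum_{k\ne0}z^{2|k|}\langle v,V^kv\rangle .$$
The terms of the sum are centered and orthogonal, by phase invariance. By conjugation invariance and (F3),
$$\mathbb E|\langle v,V^kv\rangle|^2=\frac{\mathbb E|\operatorname{Tr}V^k|^2+d}{d(d+1)}\le\frac2d .$$
So the sum has variance $O(\ell/d)=o(1)$, and $\|w^0\|^2\ge\ell/5$ with probability $1-o(1)$. The first claim follows from (16) and $\|\widehat w-w_*\|^2\ge\|w^0\|^2-|\langle u,w^0\rangle|^2$. The second follows from $\mathbb E\|w_*\|^2=(1-\zeta^2)^{-1}\le p\ell$ and Markov's inequality. ∎

### A.4 Proofs of Theorems

**Proof of Theorem 3.** We prove the three terms separately. If $B>n$ the first term dominates, so we may assume $B\le n$.

Let $X=[-1,1]^D$ and $\psi(x,j)=x_j$, with $j$ uniform in $[D]$. Every admissible output is a linear function $f=\langle w,\cdot\rangle$, and $\|f\|_{\mathcal H}^2=D\|w\|^2$. The nonzero eigenvalues of $L$ are those of $\mathbb E[xx^\top]/D$. Since $\mathcal N(\lambda)\le\lambda^{-\alpha}\operatorname{Tr}L^\alpha$, the capacity condition holds whenever $\operatorname{Tr}L^\alpha\le2$. In each case we choose $\rho$ at random and show that, with probability at least $1/2$, it is admissible and the learner fails.

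*First term.* This is the classical bound [3]. Let $D$ be a power of two, and let $x$ be a uniform row of a Hadamard matrix, multiplied by $D^{(1-1/\alpha)/2}$. Then $L=D^{-1/\alpha}I$. Let $\sigma$ be uniform in $\{\pm1\}^D$ and let $\epsilon=D^{-2r/\alpha}$. On row $j$, let $y\in\{\pm1\}$ have mean $\sqrt\epsilon\,\sigma_j$. Assumptions 1–3 hold.

The sample has mutual information at most $n\epsilon$ with $\sigma$. Excess risk below $\epsilon/4$ requires recovering $\sigma$ with at most $D/4$ errors. A Hamming ball of that radius has measure at most $e^{-D/8}$. By Fano's inequality, success has probability at most $8(n\epsilon+1)/D$. This is at most $1/2$ for a suitable $D\lesssim n^{\alpha/(2r+\alpha)}$.

*Second term.* Let $\sigma$ again be uniform. With probability $1/2$ let $x=\sigma$. Otherwise let $x$ be an independent uniform sign vector multiplied by $D^{(1-1/\alpha)/2}$. Put $y=f_{\mathcal H}(x)=\langle\sigma,x\rangle/(2D)$. Then $f_{\mathcal H}$ is an eigenfunction of $L$ with eigenvalue in $[1/2,1]$, and $\|f_{\mathcal H}\|_\rho\le1/2$. The other nonzero eigenvalues equal $D^{-1/\alpha}/2$. So Assumptions 1–3 hold.

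The excess risk of $\langle w,\cdot\rangle$ is at least $\frac12D^{1-1/\alpha}\|w-\sigma/(2D)\|^2$. This is at least $D^{-1/\alpha}/32$ unless the signs of $w$ differ from $\sigma$ in at most $D/4$ places. Given the seed, there are at most $2^B$ possible outputs. The exception thus has probability at most $2^Be^{-D/8}$. Take $D=\lceil16B\rceil$.

*Third term.* Rounds with a trivial group can be dropped, so assume $T\le B$. Let $d\ge c$ be the least integer with $B\le d^2/\Lambda^{17}$, so that $d=\widetilde\Theta(\sqrt B)$. Use the linear system above, and identify $\mathbb C^{2pd}$ with $\mathbb R^D$, where $D=4pd$. Let $e_1,\dots,e_D$ be the real orthonormal basis formed by the Fourier basis of each layer and its multiples by $\mathrm i$. Set
$$\gamma^2=\frac{D^{2-1/\alpha}}{\Lambda^7},\qquad\mu=\frac{\gamma^2}{(Dp\ell)^2},\qquad\chi^2=\frac{\mu^{2r-1}}{D\Lambda p\ell}.$$
For $j$ uniform in $[D]$, and with real inner products, define
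$$x=\gamma(I-\zeta\mathbf U)^*e_j,\qquad y=\chi\gamma\langle e_j,v\rangle=\chi\langle w_*,x\rangle .$$

We check admissibility. Clearly $|y|\le\chi\gamma\le1$. With probability $1-o(1)$, all coordinates of all vectors $\mathbf U^*e_j$ are at most $\Lambda/\sqrt d$ in absolute value. Then $x\in X$, because $\gamma^2\Lambda^2/d\le4p/\Lambda^5\le1$. On the exceptional event we clip the coordinates, only so that the learner's run is defined.

Since $1-\zeta\ge1/(p\ell)$, the $D$ eigenvalues of $L$ lie in $[\mu,4\gamma^2/D^2]\subseteq[\mu,D^{-1/\alpha}]$. This gives the capacity condition. When $\|w_*\|^2\le\Lambda p\ell$, we also have
$$\|f_{\mathcal H}\|_{\mathcal H}^2\le\|L^{-r}f_{\mathcal H}\|_\rho^2\le\mu^{1-2r}D\chi^2\|w_*\|^2\le1 .$$

Now make the learner's seed and the indices $j$ of all $n$ examples public. If $e_j$ lies in layer $i$, the example depends only on $U_i$. In round $t$, each player announces the sum of $q_t$ over its own examples in $I_t$. These partial sums determine the learner's answer. We obtain a protocol with $T$ rounds and at most $B$ bits per player.

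Write the learner's output as $\widehat f=\chi\langle\widehat w,\cdot\rangle$. By Lemma 7, with probability $1-o(1)$ the distribution is admissible and
$$\mathcal E(\widehat f)-\mathcal E(f_{\mathcal H})\ge\mu D\chi^2\|\widehat w-w_*\|^2\ge\frac{\mu^{2r}}{6\Lambda p}.$$
Finally, $\ell=\widetilde O(T\wedge\sqrt B)$, so $\mu=\widetilde\Omega\big(B^{-1/(2\alpha)}/(T^2\wedge B)\big)$. ∎

**Proof of Theorem 2.** The lower bounds follow from Theorem 3. For the upper bounds we may assume $n\ge c$. Let $\epsilon$ denote the claimed rate. The zero predictor has excess risk at most $1$, so we may also assume that the value of $\lambda$ chosen below is at most $1/256$.

(i) Replace $T$ by $T\wedge\sqrt B$. With $\Gamma\ge3$ from Lemma 3 and a large constant $c'$, take
$$\lambda=\Gamma^{c'}\epsilon,\qquad\lambda'=\lambda\vee(3\Gamma/B)^{1/(2\alpha)} .$$
From $\Gamma^{c'}B^{-1/\alpha}\le\lambda\le1$ we get $\lambda'\le1$. If $\lambda'=\lambda$, the one-round method of Lemma 3 uses at most $B$ bits. Otherwise $\sqrt{\lambda'/\lambda}\le T/\Gamma$. The multilevel method then uses at most $T$ rounds, and each of the three terms in its bit count is at most $B/3$.

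(ii) Let $\Gamma=c\log^cn\ge2$ bound the factors hidden in Lemma 2. Take
$$\lambda=\Gamma^3\epsilon^{1/(2r)},\qquad\theta=2\vee\frac{\Gamma}{\lambda\sqrt B}.$$
Since $\lambda B\ge\Gamma^3$, we have $\theta\le\lambda^{-1/2}$. The method of Lemma 2 uses at most $\Gamma\lambda^{-1-2r}\le n$ examples and at most $\Gamma(\lambda^{-2r}+B/\Gamma^2)\le B$ bits. It uses at most $\Gamma\sqrt\theta$ rounds, which is at most $T$ whenever $T\ge2\Gamma$. ∎

**Proof of Theorem 1.** The lower bound follows from Theorem 3. If $T\ge c\log^cn$, the upper bound is Theorem 2(ii) with $r=1/2$. Otherwise the claimed rate is $\widetilde\Theta(n^{-1/2}+B^{-1/2})$, and the one-round method of Lemma 3 attains it. ∎

**Proof of the corollaries.** The necessity statements in Corollary 1 follow from Theorem 1, with $B=\widetilde O(T\sqrt n)$ in case $(c_{1.2})$. Sufficiency in case $(c_{1.3})$ is the one-round method of Lemma 3.

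For the other two cases, apply Lemma 2 with $r=1/2$ and $\lambda=\widetilde\Theta(n^{-1/2})$. The choice $\theta=\lambda^{-1/2}$ gives $(c_{1.1})$. For $(c_{1.2})$ take $\theta=\lambda^{-2/5}$, so that $b=\widetilde\Theta(n^{9/10})$. Split the $\widetilde O(n^{3/5})$ entries of $C_h$ into $\lceil\sqrt\theta\,\rceil$ groups of $\widetilde O(\sqrt n)$ entries, and estimate each group on its own batch of size $b$. The bound on the Hilbert–Schmidt error is unchanged. Split the gradient batches in (4) into pieces of size $b$ as well. These changes add $\widetilde O(\sqrt\theta)=\widetilde O(n^{1/10})$ rounds.

In both cases each example is used once and costs $\widetilde O(\sqrt n)$ operations. The remaining work is $\widetilde O(m_h^3+T(m_0+m_h^2))=\widetilde O(n)$.

For Corollary 2, Theorem 2(i) shows that, up to factors $n^{o(1)}$, the rate $\epsilon$ is attainable exactly when
$$B\ge\epsilon^{-\alpha},\qquad B\ge\epsilon^{-2\alpha/(1+2\alpha)},\qquad T^2\ge\epsilon^{-1}B^{-1/(2\alpha)} .$$
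The first condition implies the second exactly when $\alpha\ge1/2$. Substituting the least admissible $B$ into the third gives the stated values of $T$. ∎
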